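# Elementary Proofs for Community Detection in the Planted Forest Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted forest model, $K$ preferential attachment trees are observed under Erdős–Rényi noise, and each node is to be assigned to its tree. Wang and Xu (2026) showed that this cannot be done consistently for the whole network, but that their SPAR algorithm succeeds on early nodes, high-degree nodes and nodes near the roots. We give short, self-contained proofs of all three of their theorems. The recovery guarantees follow from one two-sided bound on degrees in terms of arrival times, together with a count of short paths. Neither the limit of the degree sequence nor the sizes of the layers is needed. The impossibility theorem follows by exchanging two uniform random variables. The proofs also give exact recovery of polynomially many early nodes, and an error bound for each layer under every attachment parameter.

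## 1 Introduction

When a network grows by preferential attachment, its oldest nodes become hubs, and a community can be located through its hubs. The planted forest model makes this precise. Each community is a preferential attachment tree, and independent noise edges hide the partition into trees.

Wang and Xu (2026), hereafter WX, prove three theorems about this model. Their Theorem 1 rules out consistent recovery of all the labels. Their main recovery results, Theorems 2 and 3, concern an algorithm called SPAR. It labels the first few nodes of each tree exactly. It has a small error rate on the children of the roots and, under linear attachment, on the grandchildren. The proofs use twenty lemmas, which include the $\ell_q$ limit theorem for the degree sequence of Sénizergues (2021) and the limiting proportion of leaves from Rudas et al. (2007).

We prove the three theorems, for the same algorithm and under the same assumptions, with two elementary lemmas. There are three simplifications.

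First, SPAR only compares degrees, so crude bounds on them suffice. A one-step recursion, used with one positive and one negative exponent, bounds every rescaled degree between two powers of the node's arrival rank. This replaces the $\ell_q$ limit theorem and the nested choices of constants built on it.

Second, a node at depth $s$ can be mislabeled only if a path of length at most $s$ joins it to a hub of another tree. We bound the probability of this for one node at a time. The size of the layer then cancels, and no case analysis of paths is required.

Third, for the lower bound we generate tree edges and noise edges from identically distributed uniform samples. Exchanging two samples changes a label without changing the graph. This replaces the comparison of conditional likelihoods and the count of leaves.

Section 2 defines the model and states the impossibility theorem. Section 3 recalls SPAR, and Section 4 states the recovery guarantees. The proofs are in Sections S1–S3.

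### 1.1 Literature Review

The model is a variant of one introduced by Crane and Xu (2024), who also control noise degrees through binomial moments. The closest work is WX, from which we keep three ideas. One is to exchange a tree edge with a noise edge in the lower bound. Another is that the early nodes form connected cores with no noise edge between them. The last is that pruning spares such cores: our Lemma 1 is a shortened form of their Lemma 4, without its auxiliary algorithm.

Our other tools are classical. The degree recursion is that of Móri's (2005) martingales; see van der Hofstad (2017, Chapter 8) for real exponents. The construction of affine attachment by uniform sampling and copying is a form of the redirection rule of Krapivsky and Redner (2001). Summing two-point bounds over coordinates goes back to Assouad (1983).

Two later papers treat related models. Devroye et al. (2026) find the root of a noisy uniform attachment tree, and show along the way that a polynomially long initial segment survives degree thresholding. Wang and Wang (2026) recover the labels of hubs in a block preferential attachment model. Neither proves guarantees for the planted forest model.

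## 2 Model and Problem Formulation

### 2.1 Notation

Fix $\alpha>-1$ and put
$$\beta:=\frac1{2+\alpha}\in(0,1).$$
Let $[n]:=\{1,\dots,n\}$. Without a subscript, $\deg(v)$ is the degree of $v$ in the observed graph $\boldsymbol G_n$. We write $f\asymp g$ when $f/g$ lies between two positive constants, and we read $0/0$ as $0$.

### 2.2 Planted Forest Model

**Definition 1.** An *affine preferential attachment tree* starts from an edge between its first node, the *root*, and its second node. Each further node picks an existing node $w$ as its parent, with probability proportional to the current degree of $w$ plus $\alpha$.

In a tree with $t\ge2$ nodes, these weights add up to
$$2(t-1)+\alpha t=(t-2\beta)/\beta. \tag{1}$$

**Definition 2.** Fix a set $V$ of $n$ nodes, an arrival order $\pi$ and a labeling $\ell:V\to[K]$. Independently for each $k$, grow a tree $\boldsymbol T^k$ as in Definition 1 on the $n_k$ nodes labeled $k$, taken in the order $\pi$. Let $\boldsymbol F_n$ be the resulting forest. Let $\boldsymbol R_n$ be an independent Erdős–Rényi graph on $V$ with edge probability $\theta$. The law of the simple graph $\boldsymbol G_n:=\boldsymbol F_n\cup\boldsymbol R_n$ is denoted by $\mathrm{PF}(\alpha,\theta,\ell,\pi)$.

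The *rank* $j(v)$ is the position of $v$ in the arrival order of its own tree. Ranks are not random. The root of $\boldsymbol T^k$ is denoted by $r_k$.

The lower bound concerns a version with random labels.

**Definition 3.** Identify the nodes with their arrival times $1,\dots,n$. Start from the edges $\{1,2\}$ and $\{3,4\}$, whose endpoints have labels $1$ and $2$ respectively. Each node $t\ge5$ picks a parent $w<t$ with probability
$$\frac{\deg_{\boldsymbol F_{t-1}}(w)+\alpha}{W_t},\qquad W_t:=(1+\alpha)(t-1)+(t-5),$$
and takes the label of $w$. Adding $\boldsymbol R_n$ as before gives the law $\mathrm{PF}(\alpha,\theta,\pi,2)$.

### 2.3 Community Detection Problem

**Definition 4.** The error of an estimate $\hat\ell$ on $V_0\subseteq V$ is
$$d_{V_0}(\hat\ell,\ell):=\min_\sigma\bigl|\{u\in V_0:\hat\ell(u)\ne\sigma(\ell(u))\}\bigr|,$$
where $\sigma$ runs over the permutations of $[K]$. We write $d:=d_V$.

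The following is Theorem 1 of WX, with an explicit constant.

**Theorem 1.** *Let $\boldsymbol G_n\sim\mathrm{PF}(\alpha,\theta,\pi,2)$, where $n\ge14$ and $\theta\ge c/n$ for some $c>0$. Every estimator, even one that knows the arrival order, satisfies*
$$\mathbb E\,\frac{d(\hat\ell(\boldsymbol G_n),\ell)}{n}\ \ge\ \frac{(1-\beta)^3(1-e^{-c/2})}{90}.$$

The proof is in Section S1.

## 3 A Two-Stage Algorithm: SPAR

We recall Algorithms 1 and 2 of WX. The inputs are $\boldsymbol G_n$, the number $K$, a size threshold $Q\in\mathbb N$ and degree thresholds $\tau,\tau'$. Degrees refer to $\boldsymbol G_n$ even after nodes have been deleted.

### 3.1 Stage I: Selective Pruning

Call a connected component *qualified* if it has at least $Q$ nodes and contains a node of degree at least $\tau$. Start with $\bar{\boldsymbol G}=\boldsymbol G_n$ and $D^*=0$, and repeat the following round.

1. If $\bar{\boldsymbol G}$ has at least $K$ qualified components, stop. The *anchors* $V_1,\dots,V_K$ are the $K$ components with the largest maximum degrees.
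2. Otherwise, call a node a *candidate* if it lies on a cycle of $\bar{\boldsymbol G}$, or if deleting it increases the number of qualified components. If there is no candidate, fail.
3. Set $D^*$ to the smallest degree of a candidate, and delete all candidates of that degree from $\bar{\boldsymbol G}$.

The one property of this stage that we need is proved in Section S2.

### 3.2 Stage II: Anchor-based Recovery

Put $\tilde V_k:=\{v\in V_k:\deg(v)\ge\tau'\}$. Each node $u$ receives a label $\hat\ell(u)=k$ that minimizes $\operatorname{dist}_{\boldsymbol G_n}(u,\tilde V_k)$. Our results hold however ties are broken.

## 4 Theoretical Analysis

In this section $\boldsymbol G_n\sim\mathrm{PF}(\alpha,\theta,\ell,\pi)$, and we impose the two assumptions of WX. The proofs are in Section S3.

**Assumption 1.** For a constant $H\ge K$, we have $n_k\ge n/H$ for all $k$.

**Assumption 2.** For constants $C_0,\delta>0$, we have $\theta\le C_0n^{-\frac{1+\alpha}{2+\alpha}-\delta}=C_0n^{\beta-1-\delta}$.

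Constants and $o(1)$ terms may depend on $\alpha,H,C_0,\delta$ and on quantities declared fixed, and on nothing else. Let
$$\Delta_0:=\min_k\deg(r_k).$$

**Theorem 2.** *There is $\kappa=\kappa(\alpha,\delta)>0$ such that, with probability $1-o(1)$, the following holds simultaneously for all $Q\le n^\kappa$ and $n^{\beta-\kappa}\le\tau\le\Delta_0$. Stage I does not fail, and for every $\tau'\in[0,D^*]$,*
$$d_{V_0}(\hat\ell,\ell)=0,\qquad\text{where } V_0:=\{v:\ j(v)\le n^\kappa\ \text{ or }\ \deg(v)\ge n^{\beta-\kappa}\}.$$

Let $\mathcal L_s$ be the set of nodes whose distance in $\boldsymbol F_n$ to their root is $s$.

**Theorem 3.** *Fix $s\in\mathbb N$ and $c,\varepsilon>0$. There is a constant $C$ such that, with probability at least $1-\varepsilon-o(1)$, simultaneously for all $Q\le n^\kappa$ and $cn^\beta\le\tau'\le\tau\le\Delta_0$,*
$$\frac{d_{\mathcal L_s}(\hat\ell,\ell)}{|\mathcal L_s|}\le C\,\theta\,n^{(s-1)\beta}.$$

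WX state their results for a particular $\tau$. Let $Y$ be the almost sure limit of $N^{-\beta}$ times the root degree in a tree with $N$ nodes. Let $C_1(\varepsilon,H)$ be any positive number with
$$\mathbb P\bigl(Y\le H^\beta C_1(\varepsilon,H)\bigr)\le\frac{\varepsilon}{3H}. \tag{2}$$
Their constant is the one that gives equality. Part (i) below contains their Theorem 2 and Corollary 1, and part (ii) is their Theorem 3.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, $L,Q\in\mathbb N$, $\tilde C>0$ and $c_0\in(0,1]$. Each of the following holds with probability at least $1-\varepsilon-o(1)$.*

*(i) If $\tau=C_1(\varepsilon,H)n^\beta$ and $0\le\tau'\le D^*$, then the error on $\{v:j(v)\le L\text{ or }\deg(v)\ge\tilde Cn^\beta\}$ is zero.*

*(ii) If $\tau=C_1(\varepsilon/6,H)n^\beta$ and $c_0\tau\le\tau'\le\tau$, then*
$$\frac{d_{\mathcal L_1}(\hat\ell,\ell)}{|\mathcal L_1|}\le C_2\,n^{-\frac{1+\alpha}{2+\alpha}-\delta},\qquad\text{and, if }\alpha=0,\qquad\frac{d_{\mathcal L_2}(\hat\ell,\ell)}{|\mathcal L_2|}\le C_3\,n^{-\delta}.$$
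*Here $C_2,C_3$ depend only on $\varepsilon$, $c_0$ and the model constants.*

*Remark 1.* WX observe that $L$ may diverge, but obtain no rate. Theorem 2 allows $L=n^\kappa$. They also leave open the second layer for $\alpha\ne0$, as well as deeper layers. Theorem 3 gives an error rate $O(n^{s\beta-1-\delta})$, which vanishes whenever $s<(2+\alpha)(1+\delta)$.

## 5 Discussion

The recovery proofs use only two facts about the trees: their initial segments are connected, and their degrees obey the bounds of Lemma 2. We have not optimized $\kappa$, and the largest admissible exponent remains unknown. For $\theta\asymp1/n$, Theorem 3 gives a vanishing error only when $s<3+\alpha$, so it does not settle the third layer under linear attachment.

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296, 1021–1024.

Crane, H. and Xu, M. (2024). Root and community inference on the latent growth process of a network. *J. R. Stat. Soc. Ser. B* 86, 825–865.

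Devroye, L., Lugosi, G. and Maitra, N. (2026). Finding Adam in noisy trees. arXiv:2607.18201.

van der Hofstad, R. (2017). *Random Graphs and Complex Networks*, Vol. 1. Cambridge University Press.

Krapivsky, P. L. and Redner, S. (2001). Organization of growing random networks. *Phys. Rev. E* 63, 066123.

Móri, T. F. (2005). The maximum degree of the Barabási–Albert random tree. *Combin. Probab. Comput.* 14, 339–348.

Rudas, A., Tóth, B. and Valkó, B. (2007). Random trees and general branching processes. *Random Structures Algorithms* 31, 186–202.

Sénizergues, D. (2021). Geometry of weighted recursive and affine preferential attachment trees. *Electron. J. Probab.* 26, 1–56.

Wang, J. and Xu, M. (2026). Community detection on a randomly growing network. arXiv:2606.07447.

Wang, Y. and Wang, J. (2026). Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402.

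---

# Supplementary Material

## S1 Proofs for Section 2

*Proof of Theorem 1.*

**Step 1: a construction of the model.** For $2\le t\le n$, take the following variables, all independent:

- $U_{t,0},U_{t,1},\dots$, uniform on $[t-1]$;
- $N_t$, Poisson with mean $-(t-1)\log(1-\theta)$, where $N_t=\infty$ if $\theta=1$;
- for $t\ge5$, a variable $J_t$ that equals each of $5,\dots,t-1$ with probability $1/W_t$, and equals $0$ with the remaining probability $(1+\alpha)(t-1)/W_t$.

The parent of $t\ge5$ is $U_{t,0}$ if $J_t=0$, and is the parent of $J_t$ otherwise. The degree of $w$ in $\boldsymbol F_{t-1}$ is one plus its number of children among $5,\dots,t-1$, so this is the attachment rule of Definition 3.

Join each $t$ by noise edges to the nodes $U_{t,i}$ with $1\le i\le N_t$. By Poisson splitting, each pair is joined independently with probability $\theta$. These edges are independent of the forest.

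**Step 2: the exchange.** Fix $t$ with $n/2+1\le t\le n$, and let
$$B_t:=\{J_t=0\}\cap\{J_s\ne t\text{ for all }s>t\}\cap\{N_t\ge1\}\cap\{\ell(U_{t,0})\ne\ell(U_{t,1})\}.$$
Exchanging $U_{t,0}$ and $U_{t,1}$ preserves the probability measure and the labels of $1,\dots,t-1$. Hence it preserves $B_t$.

On $B_t$, no node copies the parent of $t$, so the exchange changes no other node's parent. It also preserves the set of earlier neighbors of $t$ in $\boldsymbol G_n$. Thus it leaves $\boldsymbol G_n$, $\hat\ell$ and $\ell(t-1)$ unchanged, while it changes $\ell(t)$.

Let $E_t$ be the event that exactly one of the equalities $\hat\ell(t-1)=\hat\ell(t)$ and $\ell(t-1)=\ell(t)$ holds. The exchange maps $B_t\cap E_t$ onto $B_t\setminus E_t$, so $\mathbb P(E_t)\ge\mathbb P(B_t)/2$. On $E_t$, one of $t-1,t$ is mislabeled under either permutation of the labels. Each node lies in at most two such pairs, and therefore
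$$\mathbb E\,d(\hat\ell,\ell)\ge\frac12\sum_t\mathbb P(E_t)\ge\frac14\sum_t\mathbb P(B_t). \tag{S1}$$

**Step 3: the probability of $B_t$.** The four events defining $B_t$ depend on disjoint sets of variables. Since $s-5\le W_s\le(2+\alpha)(s-1)$, the first three have probabilities at least
$$1-\beta,\qquad\prod_{s=t+1}^n\frac{s-6}{s-5}=\frac{t-5}{n-5}\ge\frac13,\qquad1-(1-\theta)^{t-1}\ge1-e^{-c/2}.$$

For the fourth, let $x_i,y_i$ be the sizes of the two trees at time $i\ge4$, and put $P_i:=(x_i-2\beta)(y_i-2\beta)\le x_iy_i$. By (1), the next node joins the first tree with probability $(x_i-2\beta)/(i-4\beta)$. Hence
$$\mathbb EP_{i+1}=\Bigl(1+\frac2{i-4\beta}\Bigr)\mathbb EP_i\ge\frac{i+2}{i}\,\mathbb EP_i.$$
As $P_4=4(1-\beta)^2$, this gives $\mathbb EP_i\ge(1-\beta)^2i(i+1)/5$. The fourth event therefore has probability
$$\frac{2\,\mathbb E[x_{t-1}y_{t-1}]}{(t-1)^2}\ge\frac25(1-\beta)^2.$$

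Thus $\mathbb P(B_t)\ge\frac2{15}(1-\beta)^3(1-e^{-c/2})$. The sum in (S1) has $\lfloor n/2\rfloor\ge n/3$ terms, which proves the theorem. ∎

## S2 Proofs for Section 3

The following lemma is deterministic.

**Lemma 1.** *Let $A_1,\dots,A_K$ be disjoint connected sets of nodes of $\boldsymbol G_n$, each of size at least $Q$. Put $A:=\bigcup_kA_k$ and $\mu:=\min_{v\in A}\deg(v)$. Suppose that*

*(a) each $A_k$ contains a node of degree at least $\tau$, and all such nodes lie in $A$;*

*(b) every path between two different sets $A_k$ contains a node of degree less than $\mu$.*

*Then Stage I does not fail, $D^*\le\mu$, and the anchors can be indexed so that $A_k\subseteq V_k$ for all $k$.*

*Proof.* As long as no node of $A$ has been deleted, (a) shows that a component is qualified exactly when it contains some $A_k$. Consider a round that starts with $A$ intact.

If the $A_k$ lie in distinct components, the algorithm stops. It returns these components, because all others have maximum degree less than $\tau$.

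Otherwise a path in $\bar{\boldsymbol G}$ joins two of the sets. By (b), it contains a node $v$ with $\deg(v)<\mu$, so $v\notin A$. If $v$ lies on no cycle, deleting it separates the two ends of the path and so increases the number of qualified components. In either case $v$ is a candidate. The round therefore has $D^*<\mu$, deletes at least one node, and leaves $A$ intact.

Since the graph is finite, the algorithm eventually stops as in the first case. ∎

## S3 Proofs for Section 4

Put $a:=\frac12\min\{\beta,\delta\}$ and $b:=\beta+\frac2{1-\beta}$. For $z\ge1$, define the event
$$\mathcal E(z):=\Bigl\{z^{-1}j(v)^{-b}\le n^{-\beta}\deg(v)\le z\,j(v)^{-a}\ \text{ for every }v\in V\Bigr\}.$$
Lemma 2 in Section S3.4 shows that $\mathbb P(\mathcal E(z)^c)\le Cz^{-(1-\beta)}$, uniformly in $n\ge2H$. In Sections S3.1–S3.3, $n$ is assumed large.

### S3.1 Proof of Theorem 2

Set
$$\kappa:=\frac{(1-\beta)a^2}{4(a+b)},\qquad m:=n^{2\kappa/a},\qquad M:=m^{1+b/a}=n^{(1-\beta)/2}.$$
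Let $\Omega$ be the event that $\mathcal E(n^\kappa)$ holds and that no noise edge joins two nodes of rank at most $M$. By Lemma 2 and Assumption 2,
$$\mathbb P(\Omega^c)\le Cn^{-\kappa(1-\beta)}+K^2M^2\theta\le Cn^{-\kappa(1-\beta)}+H^2C_0n^{-\delta}=o(1).$$

Work on $\Omega$, and let $A_k$ consist of the nodes of $\boldsymbol T^k$ of rank at most $m$. This set is connected and has $\lfloor m\rfloor\ge Q$ elements. We check the two conditions of Lemma 1.

For (a), the root $r_k\in A_k$ has degree at least $\Delta_0\ge\tau$, whereas
$$v\notin A\quad\Longrightarrow\quad\deg(v)<n^{\beta+\kappa}m^{-a}=n^{\beta-\kappa}\le\tau. \tag{S2}$$

For (b), a path between different trees uses a noise edge. One endpoint $v$ of that edge has rank greater than $M$, so
$$\deg(v)<n^{\beta+\kappa}M^{-a}=n^{\beta-\kappa}m^{-b}\le\mu.$$

Lemma 1 now gives $A_k\subseteq V_k$ and $D^*\le\mu$. If $\tau'\le D^*$, then $A_k\subseteq\tilde V_k$, so every node of $A_k$ receives label $k$. Finally, $V_0\subseteq A$ by (S2) and because $n^\kappa\le m$. ∎

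### S3.2 Proof of Theorem 3

By Lemma 2, choose a constant $z\ge1$ with $\mathbb P(\mathcal E(z)^c)\le\varepsilon/2$. The set
$$S:=\{v:j(v)\le(z/c)^{1/a}\}$$
is not random and has bounded size. On $\mathcal E(z)$, it contains every node of degree at least $cn^\beta$.

On $\Omega$, the preceding proof gives $A_k\subseteq V_k$. Since $\tau'\ge cn^\beta\ge n^{\beta-\kappa}$, (S2) gives $\tilde V_k\subseteq V_k\cap A=A_k$. Also $\tau'\le\Delta_0$. On $\Omega\cap\mathcal E(z)$ we therefore have
$$r_k\in\tilde V_k\subseteq S\cap V(\boldsymbol T^k)\qquad\text{for all }k. \tag{S3}$$

Call a node *exposed* if a path of length at most $s$ in $\boldsymbol G_n$ joins it to a node of $S$ in another tree. This notion does not involve $Q,\tau,\tau'$. A node of $\mathcal L_s$ is within distance $s$ of its own root. Under (S3), it is thus labeled correctly unless it is exposed.

To count exposed nodes, condition on $\boldsymbol F_n$ alone. Suppose that its maximum degree is at most $zn^\beta$, as it is on $\mathcal E(z)$. The edges $xy$ of $\boldsymbol G_n$ are then independent, with probability $p_{xy}=1$ for forest edges and $p_{xy}=\theta$ for other pairs. Put $p_{xx}=0$. For every $x$,
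$$\sum_yp_{xy}\le zn^\beta+n\theta\le\Lambda:=(z+C_0)n^\beta.$$

Fix nodes $u,h$ in different trees. A path $u=x_0,\dots,x_i=h$ is present with probability $\prod_{t=1}^ip_{x_{t-1}x_t}$. Some step changes trees, and its factor is $\theta$. Choose the position of this step in one of $i$ ways. What remains is a walk from $u$ and a walk from $h$, with $i-1$ steps in total. Summing over these walks costs at most $\Lambda$ per step. The expected number of such paths is therefore at most $i\theta\Lambda^{i-1}$.

Summing over $i\le s$ and $h\in S$ gives
$$\mathbb P(u\text{ is exposed}\mid\boldsymbol F_n)\le\rho:=s^2|S|\,\theta\Lambda^{s-1}.$$
The set $\mathcal L_s$ is determined by $\boldsymbol F_n$. By Markov's inequality, it contains more than $(2\rho/\varepsilon)|\mathcal L_s|$ exposed nodes with conditional probability at most $\varepsilon/2$. Hence, outside an event of probability at most $\varepsilon+o(1)$, the error rate on $\mathcal L_s$ is at most $2\rho/\varepsilon\le C\theta n^{(s-1)\beta}$. ∎

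### S3.3 Proof of Corollary 1

Write $C_1=C_1(\varepsilon,H)$. If $\deg(r_k)<C_1n^\beta$, then Assumption 1 gives $n_k^{-\beta}\deg_{\boldsymbol F_n}(r_k)\le H^\beta C_1$. By the definition of $Y$ and (2), this has probability at most $\varepsilon/(3H)+o(1)$. Since $K\le H$,
$$\mathbb P\bigl(\Delta_0<C_1(\varepsilon,H)n^\beta\bigr)\le\varepsilon/3+o(1). \tag{S4}$$

Part (i) follows from (S4) and Theorem 2. For part (ii), use (S4) with $\varepsilon/6$ in place of $\varepsilon$. Then apply Theorem 3 for $s=1$ and $s=2$, with $c=c_0C_1(\varepsilon/6,H)$ and with $\varepsilon/3$ in place of $\varepsilon$. Assumption 2 gives the stated rates, since $\theta n^\beta\le C_0n^{-\delta}$ when $\alpha=0$. ∎

### S3.4 Technical Lemma

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $C$ such that $\mathbb P(\mathcal E(z)^c)\le Cz^{-(1-\beta)}$ for all $z\ge1$ and $n\ge2H$.*

*Proof.* Let $v$ be the node of rank $j$ in $\boldsymbol T^k$. Let $X_t$ be its tree degree when that tree has $t$ nodes, so that $X_{j\vee2}=1$. For a fixed real $q>-(1+\alpha)$, define
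$$\phi(x):=\prod_{i=1}^{x-1}\Bigl(1+\frac q{i+\alpha}\Bigr),\qquad x\in\mathbb N.$$
By (1), $X_t$ increases by one with probability $\beta(X_t+\alpha)/(t-2\beta)$. When it does, $\phi(X_t)$ is multiplied by $1+q/(X_t+\alpha)$. Hence
$$\mathbb E[\phi(X_{t+1})\mid X_t]=\Bigl(1+\frac{q\beta}{t-2\beta}\Bigr)\phi(X_t). \tag{S5}$$

All factors in these two displays are positive. Their logarithms are $q/i+O(i^{-2})$ and $q\beta/t+O(t^{-2})$ respectively. So $\phi(x)\asymp x^q$, and iterating (S5) gives, uniformly in $v$ and $n$,
$$\mathbb E\bigl[\deg_{\boldsymbol F_n}(v)^q\bigr]\asymp(n_k/j)^{q\beta}\asymp(n/j)^{q\beta}. \tag{S6}$$

*Lower bound.* Let $p:=1-\beta=\beta(1+\alpha)<1+\alpha$, and use (S6) with $q=-p$. Since $\deg(v)\ge\deg_{\boldsymbol F_n}(v)$, Markov's inequality gives
$$\mathbb P\bigl(n^{-\beta}\deg(v)<z^{-1}j^{-b}\bigr)\le Cz^{-p}j^{-(b-\beta)p}=Cz^{-p}j^{-2}.$$

*Upper bound.* Now take $q=\lceil2/a\rceil$. We have $\mathbb E[\deg_{\boldsymbol R_n}(v)^q]\le(n\theta+q)^q$. Indeed, expand the power as a sum over $q$-tuples of possible neighbors. Each entry either repeats an earlier one, in fewer than $q$ ways, or is one of at most $n$ new nodes and contributes a factor $\theta$.

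By Minkowski's inequality, (S6) and $j\le n$,
$$\|\deg(v)\|_q\le C(n/j)^\beta+C_0n^{\beta-\delta}+q\le C'n^\beta j^{-2a}.$$
Markov's inequality then gives
$$\mathbb P\bigl(n^{-\beta}\deg(v)>zj^{-a}\bigr)\le Cz^{-q}j^{-aq}\le Cz^{-p}j^{-2}.$$

At most $K\le H$ nodes have any given rank, and $\sum_jj^{-2}<\infty$. A union bound over $v$ completes the proof. ∎

*Remark 2.* The same recursion shows that definition (2) is meaningful. For $q=1$, (S5) makes $(X_t+\alpha)/c_t$ a nonnegative martingale, where $c_t$ is deterministic and $c_t/t^\beta$ has a positive finite limit. So $Y$ exists. By (S6) and Fatou's lemma, $\mathbb E\,Y^{-p}<\infty$. Thus $Y>0$ almost surely, and a positive $C_1$ satisfying (2) exists.
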